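\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks
\begin{document}

\title{The Optimal Approximation Exponent for Training Two-Layer Soft-Thresholding and ReLU Networks with Weight Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex duality has been used to remove the dependence of two-layer networks on their initialization. The exact convex programs, however, grow exponentially with the patch dimension. We determine how close to the global optimum one can get in polynomial time, when the width is free and the weights are regularized by weight decay. For $n$ patches of any dimension, a polynomial-size semidefinite program followed by randomized rounding comes within a factor $O(n^{1+\varepsilon})$ of the optimum. A factor $n^{1-\varepsilon}$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. More precisely, for data of spread $n^{\alpha}$ with $0<\alpha\le1$, the optimal exponent is $(1+\alpha)/2$, up to a power of the kernel size in the ratio. Both bounds hold for soft-thresholding with trainable thresholds and for ReLU, where the previous NP-hardness factor was about $1.006$. The lower bound also holds for a fixed threshold and a single image. For soft-thresholding networks with $L$ layers, the same rounding gives the ratio $O(n^{(2+\varepsilon)/L})$.
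\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{raining} a neural network means minimizing a non-convex function, and the outcome can change with the initialization and the optimizer. Convexification aims to remove this dependence. If the number of hidden units is free, training two layers with weight decay is a convex problem over measures \cite{bengio,bach}. The difficulty is to turn that problem into a small convex program.

Consider an input image with $n$ pixels and kernels of size $m\times m$, and put $d=m^2$. Let the rows $\bb y_1,\dots,\bb y_n$ of $\bb Y\in\R^{n\times d}$ be the zero-padded patches, let $\bb x\in\R^n$ be the target image, and let $\beta>0$. A two-layer convolutional neural network (CNN) with ReLU is trained by solving
\begin{equation}\label{relu}
p_+^*=\inf_{K,\bb u_k,v_k}\Big\|\sum_{k=1}^K(\bb Y\bb u_k)_+v_k-\bb x\Big\|^2+\beta\sum_{k=1}^K(\|\bb u_k\|^2+v_k^2).
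\end{equation}
For an arbitrary matrix $\bb Y$, this is the fully connected problem. Pilanci and Ergen \cite{pilanci} rewrote \eqref{relu} as a finite convex program, and Sahiner \emph{et al.} \cite{sahiner} applied this to image reconstruction. Xiong \emph{et al.} \cite{xiong}, whose paper is our starting point, proposed a convex dual for the CNN with soft-thresholding (ST-CNN). All these programs enumerate up to $n^{O(d)}$ activation patterns, so in practice the patterns are sampled. This leaves a basic question: how close to the global optimum can an algorithm get in time polynomial in both $n$ and $d$?

The known answers are far apart. Wang and Pilanci \cite{wang} proved that the max-margin and hinge versions of \eqref{relu} are NP-hard to approximate within $\sqrt{84/83}\approx1.006$. They gave constant ratios for special data and a data-dependent ratio in general. Kim and Pilanci \cite{kim} obtained the ratio $O(\sqrt{\log n})$ for Gaussian data with $n$ proportional to $d$. Prakhya \emph{et al.} \cite{prakhya} proposed a semidefinite program (SDP) for arbitrary data, but evaluated its gap only numerically and rounded it heuristically. The classical hardness results \cite{blum,goel,froese} restrict the width. Hardness of improper learning \cite{klivans,daniely} does not, and together with norm-based generalization bounds it yields polynomial gaps. That route needs cryptographic assumptions and stops at $\sqrt n$.

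This paper determines the exponent of the best ratio. First, we relax the ST-CNN to an SDP with one $d\times d$ matrix variable. Second, we round any solution of the SDP to a network, losing $O(n^{1+\varepsilon})$ in every dimension and less on data of small spread. Third, we prove a matching NP-hardness result at every polynomial spread. Finally, we transfer both bounds to ReLU. There they show that the scalar-output SDP of \cite{prakhya} has a provable rounding and is, in the exponent, optimal among all polynomial-time methods.

Section II collects the tools. Section III states and proves the main theorem. Section IV draws consequences, and Section V concludes. Two proofs are placed in the Appendix.

\section{Preliminaries}
\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the total variation of a signed measure, and $\|\cdot\|_F$ for the Frobenius norm. For $\bb M\succeq0$, let $\|\bb y\|_{\bb M}=(\bb y^\top\bb M\bb y)^{1/2}$. The distance from $\omega\in\R$ to the nearest integer is $\tn{\omega}$. Soft-thresholding at level $\lambda\ge0$ is
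\begin{equation}\label{tau}
\tau_\lambda(a)=(a-\lambda)_+-(-a-\lambda)_+ .
\end{equation}
It is odd and $1$-Lipschitz, $\tau_0$ is the identity, and $\tau_{c\lambda}(ca)=c\tau_\lambda(a)$ for $c>0$. A constant $C_r$ depends only on $r$ and may change from line to line. Inputs of algorithms are rational, and we assume $\bb Y\neq0$. For a general data matrix, $m$ means $\sqrt d$.

\subsection{Basic Lemmas and Definitions}

\emph{Lemma 1} (Radon representation \cite{helgason,ongie}): Let $r\ge3$ be odd and $F\in C_c^\infty(\R^r)$. Let $\mathcal RF(\bth,t)$ be the integral of $F$ over the hyperplane $\bth^\top\bb p=t$. For a suitable constant $c_r$, the function $\cT F=c_r\partial_t^{r+1}\mathcal RF$ on $S^{r-1}\times\R$ satisfies
\begin{equation}\label{radon}
F(\bb p)=\iint \cT F(\bth,t)\,|\bth^\top\bb p-t|\,dt\,d\bth,\qquad
\|\cT F\|_{L^2}\le C_r\|\nabla^{(r+3)/2}F\|_{L^2}.
\end{equation}
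If $F$ vanishes for $\|\bb p\|>R$, then $\cT F$ vanishes for $|t|>R$. The norm $\|\cT F\|_{L^1}$ is unchanged when $F$ is replaced by $sF((\cdot-\bb a)/s)$ with $s>0$.

The first formula is Radon inversion combined with $f(s)=\frac12\int f''(t)|s-t|\,dt$ for $f\in C_c^\infty(\R)$. The second follows from the Fourier slice and Plancherel theorems. The invariance is a change of variables.

\emph{Lemma 2} (Gap exact cover \cite{bglr,abss}): For every constant $g>1$, the following problem is NP-hard. Given subsets $S_1,\dots,S_N$ of a finite set $\mathcal U$ and an integer $\kappa\ge1$, distinguish between two cases:
\begin{itemize}
\item YES: some $\kappa$ of the sets partition $\mathcal U$;
\item NO: every cover of $\mathcal U$ uses at least $g\kappa$ of the sets.
\end{itemize}

\emph{Lemma 3} (Two Gaussian columns): Let $r\ge3$ and $\Lambda\ge1$. The singular values of a standard Gaussian matrix with $r$ rows and at most two columns lie in $[1/\Lambda,\Lambda]$, except with probability $C_r\Lambda^{-(r-1)}$.

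Proof: It suffices to treat two columns. The distance of each column from the span of the other is a $\chi_{r-1}$ variable, which is below $s$ with probability at most $C_rs^{r-1}$. The least singular value is at least the smaller of these distances divided by $\sqrt2$. For the largest singular value, apply Markov's inequality to the $(r-1)$th power of the Frobenius norm. \hfill$\qedsymbol$

\emph{Definition 1} (Spread): The spread $\Delta$ is $\max_i\|\bb y_i\|$ divided by the least distance between distinct points of $\{\bb 0,\pm\bb y_1,\dots,\pm\bb y_n\}$. The angular spread $\Delta_+$ is the largest value of $1/\sin\angle(\bb y_i,\bb y_j)$ over linearly independent pairs, or $1$ if there is no such pair.

\emph{Definition 2} (Approximation): An algorithm approximates a value $p$ within $\gamma$ if it returns a number in $[p,\gamma p]$ with probability at least $2/3$. A training algorithm does this by reporting the objective of its network.

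\section{Model and Theory}
\subsection{Proposed Model}

The primal ST-CNN is
\begin{equation}\label{primal}
p^*=\inf_{K,\bb u_k,v_k,\lambda_k\ge0}\Big\|\sum_{k=1}^K\tau_{\lambda_k}(\bb Y\bb u_k)v_k-\bb x\Big\|^2+\beta\sum_{k=1}^K(\|\bb u_k\|^2+v_k^2).
\end{equation}
The thresholds are trained, as in \cite{gregor}. Fixing them all at a given $\lambda$ gives the model of \cite{xiong} with free width. We denote its value by $p^*_\lambda$, so that $p^*\le p^*_\lambda$.

Call $\sum_k|v_k|\|\bb u_k\|$ the \emph{path norm} of a network. The penalty in \eqref{primal} is at least $2\beta$ times the path norm. After zero units are deleted, equality is reached by the rescaling $(\bb u_k,\lambda_k,v_k)\mapsto(c_k\bb u_k,c_k\lambda_k,v_k/c_k)$, which preserves the output. The derivation in \cite{xiong} rescales with the threshold held fixed. That changes the output in general, so we do not rely on its duality theorem.

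We keep only one property of a network: its output is Lipschitz in a quadratic metric of small trace. Let
\begin{equation}\label{body}
\cK=\big\{\bb h\in\R^n:\ \exists\,\bb M\succeq0,\ \tr\bb M\le1,\ (h_i\pm h_j)^2\le\|\bb y_i\pm\bb y_j\|_{\bb M}^2\ \ \forall i,j\big\}.
\end{equation}
Both signs are imposed, with the same sign on the two sides, and $i=j$ is allowed. The set $\cK$ is compact, convex and symmetric. The relaxed ST-CNN is
\begin{equation}\label{sdp}
d^*=\min_{\rho\ge0,\ \bb h\in\rho\cK}\ \|\bb h-\bb x\|^2+2\beta\rho .
\end{equation}
After $\rho$ is absorbed into $\bb M$, the constraints read $\bb M\succeq0$, $\tr\bb M\le\rho$ and $(h_i\pm h_j)^2\le\rho\|\bb y_i\pm\bb y_j\|^2_{\bb M}$. Hence \eqref{sdp} is an SDP with one $d\times d$ block and $O(n^2)$ second-order cone constraints. Optimizing over such a metric is also the idea behind subspace robust Wasserstein distances \cite{paty}.

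\subsection{Theoretical Analysis}

\emph{Theorem 1} (Main theorem): Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For all $\bb Y$, $\bb x$ and $\beta>0$,
\begin{equation}\label{gamma}
d^*\le p^*\le\gamma d^*,\qquad \gamma=C_\varepsilon n^{\varepsilon}\sqrt{n\min\{n,m\Delta\}}\le C_\varepsilon n^{1+\varepsilon}.
\end{equation}
A randomized polynomial-time algorithm finds, with probability at least $2/3$, a network with at most $n$ filters and objective at most $2\gamma d^*$.
\item[(b)] Fix $\alpha\in(0,1]$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $p^*$, or $p_1^*$, within $n^{(1+\alpha)/2-\varepsilon}$. This holds even for a single integer-valued image with labels in $\{0,\pm1\}$, $\beta=1$, $m\le n^\varepsilon$ and $\Delta\le n^\alpha$.
\item[(c)] Parts (a) and (b) hold for the ReLU problem \eqref{relu} on general data matrices. Here $\Delta_+$ replaces $\Delta$, the SDP of \cite{prakhya} replaces \eqref{sdp}, and at most $n+2$ units are used.
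\end{enumerate}

\emph{Remark:} Taking $\alpha=1$ shows that the optimal exponent on unrestricted data is exactly $1$. Since $m\le n^\varepsilon$ in (b), with $\varepsilon$ arbitrary, allowing an extra factor $m^{O(1)}$ does not improve the exponent. The kernel size in (b) does grow with $n$, so there is no conflict with exact programs for fixed $m$.

The proof has five steps.

1) Theorem 2: the SDP is a lower bound.

2) Theorem 3: Lipschitz data in a fixed dimension have a cheap interpolating network.

3) Theorem 4: a random projection adapted to $\bb M$ reduces rounding to a fixed dimension.

4) Theorem 5: an exact cover gives a cheap network for a suitable random image.

5) Theorem 6: if there is no small cover, a dual vector excludes every cheap network for that image.

\medskip
\emph{Theorem 2}: The output of a network of path norm $\rho$ lies in $\rho\cK$. Consequently $d^*\le p^*$.

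Proof: Let $\|\bb u\|=1$. Since $\tau_\lambda$ is odd and $1$-Lipschitz, $\tau_\lambda(\bb Y\bb u)$ lies in $\cK$, with $\bb M=\bb u\bb u^\top$. After rescaling, the output of a network is a combination of such vectors whose coefficients have absolute sum $\rho$. Finally, $\cK$ is convex and symmetric, and the penalty is at least $2\beta\rho$. \hfill$\qedsymbol$

\medskip
\emph{Theorem 3}: Let $P\subset\R^r$ consist of at most $n$ points at mutual distances at least $\delta$, and let $R\ge\delta>0$. Let $H:P\to[-R,R]$ be $1$-Lipschitz, with $H(\bb p)=0$ whenever $\|\bb p\|>R$. Then there is a signed measure $\mu$ on $\{\|\bth\|\le1,\ |t|\le C_rR\}$ such that
\begin{equation}
H(\bb p)=\int|\bth^\top\bb p-t|\,d\mu\quad(\bb p\in P),\qquad \|\mu\|\le C_r\sqrt{n\min\{n,R/\delta\}} .
\end{equation}

The proof is in Appendix A. The constant $C_r$ grows quickly, so the theorem cannot be used with $r=d$. We use instead the fact that a random projection to $r$ dimensions distorts $n$ points by only $n^{O(1/r)}$ \cite{matousek}. An isotropic projection would lengthen the filters by a factor of order $\sqrt d$. The matrix $\bb M$ removes this loss.

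\medskip
\emph{Theorem 4}: Fix $r\ge3$. Given $\bb h\in\rho\cK$ and a matrix $\bb M$ certifying this, a randomized polynomial-time algorithm finds, with probability at least $2/3$, a network with at most $n$ filters, output exactly $\bb h$, and path norm at most
\[
C_r\,n^{4/(r-1)}\sqrt{n\min\{n,m\Delta\}}\;\rho .
\]

Proof: By scaling, let $\rho=1$.

\emph{Projection.} Put $\boldsymbol\Sigma=\bb M+\bb I/d$. Then
\begin{equation}\label{sig}
\tr\boldsymbol\Sigma\le2,\qquad \max\{\|\bb y\|_{\bb M},\|\bb y\|/m\}\le\|\bb y\|_{\boldsymbol\Sigma}\le\sqrt2\|\bb y\| .
\end{equation}
Draw a standard Gaussian $r\times d$ matrix $\bb G$, and set $\bb A=\bb G\boldsymbol\Sigma^{1/2}$ and $\bb p_i=\bb A\bb y_i$. Take $\Lambda=C_rn^{2/(r-1)}$ with $C_r$ large. We have $\E\|\bb A\|_F^2\le2r$. By Markov's inequality, Lemma 3 and a union bound over pairs, with probability at least $4/5$,
\begin{equation}\label{event}
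\|\bb A\|_F^2\le20r,\qquad \Lambda^{-1}\|\bb y\|_{\boldsymbol\Sigma}\le\|\bb A\bb y\|\le\Lambda\|\bb y\|_{\boldsymbol\Sigma}\quad\text{for all }i,j\text{ and }\bb y\in\operatorname{span}(\bb y_i,\bb y_j).
\end{equation}
By \eqref{sig}, these bounds survive, with larger constants, a perturbation of $\bb A$ of norm $1/(2m\Lambda)$. Thus $\bb A$ can be computed to finite precision and taken rational.

\emph{Interpolation.} On $P=\{\bb 0,\pm\bb p_1,\dots,\pm\bb p_n\}$ define $H(\bb 0)=0$ and $H(\pm\bb p_i)=\pm h_i$. By \eqref{body}, \eqref{sig} and \eqref{event}, $H$ is well defined and $\Lambda$-Lipschitz. Let $R=\max_i\|\bb p_i\|$, and let $\delta$ be the least distance in $P$. The same bounds give $R/\delta\le\sqrt2\Lambda^2m\Delta$. Applying Theorem 3 to $H/\Lambda$, we represent $H$ by a measure $\mu$ with
\[
\|\mu\|\le C_r\Lambda^2\sqrt{n\min\{n,m\Delta\}} .
\]
Now $h_i=\frac12(H(\bb p_i)-H(-\bb p_i))$, and
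\[
\tfrac12(|a-t|-|a+t|)=\operatorname{sign}(t)\big(\tau_{|t|}(a)-\tau_0(a)\big).
\]
Hence $\bb h$ is an integral of the vectors $\tau_t(\bb Y\bb A^\top\bth)$, with $\|\bth\|\le1$ and $t\ge0$, against a measure of total variation at most $2\|\mu\|$.

\emph{Linear programming.} These vectors vanish for $t\ge t_{\max}=\max_i\|\bb p_i\|_1$. The hyperplanes $\bth^\top\bb p_i=\pm t$ cut the box $[-1,1]^r\times[0,t_{\max}]$ into polytopes. On each polytope the map $(\bth,t)\mapsto\tau_t(\bb Y\bb A^\top\bth)$ is linear, so each of its values is a convex combination of values at vertices. There are $O(n^{r+1})$ vertices $(\bth_k,t_k)$ in all, and they can be listed by solving linear systems. Therefore the linear program
\[
\min\|\bb c\|_1\quad\text{s.t.}\quad\sum_kc_k\,\tau_{t_k}(\bb Y\bb A^\top\bth_k)=\bb h
\]
has value at most $2\|\mu\|$. A basic optimal solution has at most $n$ nonzero entries. Its filters $\bb A^\top\bth_k$ have norm at most $C_r$ by \eqref{event}, which gives the stated path norm. \hfill$\qedsymbol$

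\medskip
Proof of Theorem 1(a): Choose $r\ge3$ with $4/(r-1)\le\varepsilon$. Theorem 4 and rescaling turn a feasible pair $(\rho,\bb h)$ of \eqref{sdp} into a network with objective at most $\|\bb h-\bb x\|^2+2\beta\gamma\rho$. Since we may take $\gamma\ge1$, this and Theorem 2 prove \eqref{gamma}.

For the algorithm, assume $\bb x\ne0$. Eliminate the equalities $h_i=\pm h_j$ forced by $\bb y_i=\pm\bb y_j$. The remaining SDP is strictly feasible, and its sublevel sets have explicit bounds. Moreover $|h_i|\le\rho\|\bb y_i\|$, so
\[
d^*\ge\min\Big\{\frac{\|\bb x\|^2}{4},\ \frac{\beta\|\bb x\|}{\sqrt n\max_i\|\bb y_i\|}\Big\}.
\]
The ellipsoid method thus finds a rational feasible point of value at most $\frac32d^*$ in polynomial time. Rescaling with rational factors costs at most a further factor $\frac43$. \hfill$\qedsymbol$

\medskip
We turn to the lower bound. The aim is a random vector that takes few values along a hidden direction in the YES case, and is spread out along every relevant direction in the NO case. Several ingredients have precedents. Random masks that cancel on an exact cover come from witness encryption \cite{ggsw}, where sparse noise has also been combined with a gap problem \cite{barta}. Hidden directions of this kind appear in continuous LWE \cite{bruna}. Nearby points with opposite labels are used in hardness proofs for halfspaces \cite{guruswami,feldman}. Here we need an exact fit in the YES case together with square-root cancellation in the NO case. A short list of noise values provides the first, and high-order differences provide the second.

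\emph{Parameters.} Fix rationals $\alpha_0\in(0,1)$ and $\eta\in(0,\alpha_0/4)$. Constants below may depend on them. For a large integer $q$, let
\[
Q=\lceil q^{\alpha_0}\rceil,\qquad T=\lceil2\log_2q\rceil,\qquad D=\lceil cT\rceil,\qquad \nu=2+\lceil2/\alpha_0\rceil .
\]
Here the rational constant $c\in(0,1)$ is so small that, for all large $q$,
\begin{equation}\label{count}
\binom{256T+D}{D}\le\big(e(256/c+1)\big)^{cT+1}\le q^\eta .
\end{equation}
Next fix an integer $g$ with $(4e/(gc))^c\le1/2$, and take an instance of Lemma 2 with this gap. By adding empty sets, assume that $N\ge\max\{|\mathcal U|,\kappa\}$ and that $N$ is large. Set $q=N^{\lceil1/\eta\rceil}$, so that $N\le q^\eta$.

\emph{Noise values.} Draw $\vartheta_1,\dots,\vartheta_{256T}$ independently and uniformly from $\{1,\dots,Q\}$. With probability $1-o(1)$ they have the following two properties.
\begin{enumerate}
\item[(P1)] $\big|\frac1{256T}\sum_le^{2\pi\mathrm i\omega\vartheta_l}\big|\le\frac34$ whenever $\tn\omega\ge1/Q$.
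\item[(P2)] The sums of the $\vartheta_l$ over any two different multisets of at most $D$ indices differ by more than $\nu$.
\end{enumerate}
To see (P1), note that for such $\omega$ a uniform $\vartheta$ satisfies
\begin{equation}\label{unif}
|\E e^{2\pi\mathrm i\omega\vartheta}|\le\frac1{2Q\tn\omega}\le\frac12 .
\end{equation}
By Hoeffding's inequality, the average in (P1) is within $1/8$ of this mean except with probability $4e^{-T}$. The average is $2\pi Q$-Lipschitz in $\omega$, so a union bound over a $1/(16\pi Q)$-net of $[1/Q,1-1/Q]$ proves (P1). For (P2), the difference of two sums is a nonzero integer combination of the $\vartheta_l$. It lies in $[-\nu,\nu]$ with probability at most $(2\nu+1)/Q$, and by \eqref{count} there are at most $q^{2\eta}$ pairs.

From now on we condition on (P1) and (P2). Let $\mathcal C$ be the set of sums in (P2), including the empty sum. Then $|\mathcal C|\le q^\eta$.

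\emph{The random vector.} For $a\in\mathcal U$, let $R_a$ be a sum of $T$ uniform elements of $\{1,\dots,Q\}$. For $1\le j\le N$, let $E_j$ be a sum of $T$ terms. Each term is a uniformly chosen $\vartheta_l$ with probability $4/(g\kappa)$, and is zero otherwise. All choices are independent. Define $\bxi\in\Z^{N+1}$ by
\begin{equation}\label{xi}
\xi_0=-\sum_{a\in\mathcal U}R_a,\qquad \xi_j=E_j+\sum_{a\in S_j}R_a\quad(1\le j\le N).
\end{equation}
Put $W=4N^2TQ$ and $B=2W+1$. We always have $\|\bxi\|_1+\nu\le W$.

\emph{The image.} Let $m$ be the least odd integer with $m^2\ge N+2$. Draw independent copies $\bxi^{(1)},\dots,\bxi^{(q)}$. For $1\le i\le q$ and $0\le\ell\le\nu$, form an $m\times m$ tile with entries
\begin{equation}\label{tile}
\big(B,\ \xi_0^{(i)}+\ell,\ \xi_1^{(i)},\dots,\xi_N^{(i)},\ 0,\dots,0\big)
\end{equation}
in a fixed order. Place the tiles side by side, each followed by $m$ columns of zeros. The label is $(-1)^\ell$ at the center of tile $(i,\ell)$ and zero at all other pixels. Set $\beta=1$.

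The patch at the center of a tile equals that tile, and we call it \emph{aligned}. No patch meets two tiles. There are $n=2m^2(\nu+1)q$ patches, all of them integer vectors of norm at most $B+W$. Thus, for large $N$,
\begin{equation}\label{sizes}
q\le n\le q^{1+2\eta},\qquad m\le q^\eta,\qquad \Delta\le2B\le q^{\alpha_0+3\eta}.
\end{equation}
The construction takes polynomial time, up to a negligible sampling error.

\medskip
\emph{Theorem 5}: In the YES case, with probability $1-o(1)$, some network fits the labels exactly and shows that $p^*\le p_1^*=O(q^{2\eta})$.

Proof: Let $J$ index a partition with $|J|=\kappa$. The variables $R_a$ cancel in
\[
\xi_0+\sum_{j\in J}\xi_j=\sum_{j\in J}E_j .
\]
The number of nonzero noise terms on the right is binomial with mean $4T/g$. It reaches $D$ with probability at most $(4eT/(gD))^D\le2^{-T}\le q^{-2}$. So, except with probability $1/q$, this sum is an element $b_i\in\mathcal C$ for every copy $\bxi^{(i)}$.

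Let $\psi_0(s)=(1-|s|)_+=(s+1)_+-2s_++(s-1)_+$, and put
\begin{equation}\label{psi}
\psi(s)=\sum_{b\in\mathcal C}\sum_{\ell=0}^\nu(-1)^\ell\psi_0(s-b-\ell)=\sum_kc_k(s-t_k)_+ .
\end{equation}
The last sum has at most $3(\nu+1)q^\eta$ terms, with $|c_k|\le2$ and integers $t_k\in[-1,B]$. By (P2), $\psi(b+\ell)=(-1)^\ell$ for $b\in\mathcal C$ and $0\le\ell\le\nu$.

Let the filter $\bb w$ equal $2$ at the position of $B$, equal $1$ at the positions of $\xi_0$ and of $\xi_j$ for $j\in J$, and vanish elsewhere. Put $\lambda_k=2B+t_k$, and consider the network $\sum_kc_k\tau_{\lambda_k}(\bb w^\top\bb y)$. On the aligned patch $(i,\ell)$ we have $\bb w^\top\bb y=2B+b_i+\ell$, so the output is $\psi(b_i+\ell)=(-1)^\ell$. On any other patch, the entry $B$ is absent or has weight at most $1$. Then $|\bb w^\top\bb y|\le B+2W=2B-1\le\lambda_k$, and the output is zero. Thus the fit is exact.

Now replace unit $k$ by $\lambda_k^2$ identical units with filter $\bb w/\lambda_k$, threshold $1$ and output weight $c_k/\lambda_k$. The output is unchanged. These units have total penalty $\|\bb w\|^2+c_k^2\le N+9$. Summing over $k$ gives $p_1^*=O(Nq^\eta)=O(q^{2\eta})$. \hfill$\qedsymbol$

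\medskip
\emph{Theorem 6}: In the NO case, with probability $1-o(1)$, we have $p_1^*\ge p^*\ge q^{(1+\alpha_0)/2-2\eta}$.

Proof: \emph{Fourier decay.} Let $\Phi(\bom)=\E e^{2\pi\mathrm i\bom^\top\bxi}$ and $\sigma=(N+1)/Q$. We claim that for all $\bom\in\R^{N+1}$,
\begin{equation}\label{decay}
\tn{\omega_0}\ge\sigma\quad\Longrightarrow\quad|\Phi(\bom)|\le q^{-2}.
\end{equation}
By \eqref{xi},
\[
\bom^\top\bxi=\sum_{a\in\mathcal U}R_a\Big(\sum_{j:\,a\in S_j}\omega_j-\omega_0\Big)+\sum_{j=1}^N\omega_jE_j ,
\]
so $\Phi$ is a product with one factor for each $R_a$ and each $E_j$. If the coefficient of some $R_a$ is at distance at least $1/Q$ from $\Z$, its factor has modulus at most $2^{-T}$ by \eqref{unif}. Otherwise $\tn{\sum_{j:\,a\in S_j}\omega_j}>N/Q$ for every $a$. The sets $S_j$ with $\tn{\omega_j}\ge1/Q$ then cover $\mathcal U$, so there are at least $g\kappa$ of them. By (P1), each gives a factor of modulus at most $(1-1/(g\kappa))^T$. Their product is at most $e^{-T}$. This proves \eqref{decay}.

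\emph{One unit on one group of tiles.} For $\bb u\in\R^{N+1}$ with $\|\bb u\|\le1$ and $t\in\R$, let
\[
F_{\bb u,t}(\bxi)=\sum_{\ell=0}^\nu(-1)^\ell\binom\nu\ell(\bb u^\top\bxi+\ell u_0-t)_+ .
\]
This is zero if $u_0=0$. Otherwise put $s=(\bb u^\top\bxi-t)/u_0$. The quantities $(u_0(s+\ell))_+$ and $|u_0|(s+\ell)_+$ differ by an affine function of $\ell$. Taking two of the $\nu$ differences therefore gives
\begin{equation}\label{hats}
F_{\bb u,t}(\bxi)=|u_0|\sum_{\ell=0}^{\nu-2}(-1)^\ell\binom{\nu-2}\ell\psi_0(s+\ell+1).
\end{equation}
In particular $|F_{\bb u,t}|\le2^\nu$.

Write $\psi_0(s)=\int\widehat\psi_0(\zeta)e^{2\pi\mathrm i\zeta s}d\zeta$, where $\widehat\psi_0(\zeta)=(\sin(\pi\zeta)/(\pi\zeta))^2$. Since $\sum_{j\in\Z}\widehat\psi_0(\zeta+j)=1$, this is a probability density that gives mass $2\sigma$ to $\{\tn\zeta<\sigma\}$. Also $|\E e^{2\pi\mathrm i\zeta s}|=|\Phi(\zeta\bb u/u_0)|$, and the zeroth coordinate of $\zeta\bb u/u_0$ is $\zeta$. We split the integrals at $\tn\zeta=\sigma$ and use \eqref{decay}. This gives $\E\psi_0(s+\ell+1)\le2\sigma+q^{-2}$ and
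\[
|\E F_{\bb u,t}|\le\int\widehat\psi_0(\zeta)\,|1-e^{2\pi\mathrm i\zeta}|^{\nu-2}\,|\Phi(\zeta\bb u/u_0)|\,d\zeta\le(2\pi\sigma)^{\nu-2}+2^\nu q^{-2}.
\]
Since $\sigma\le2q^{-\alpha_0/2}$, the choice of $\nu$ and \eqref{hats} yield, uniformly in $\bb u$ and $t$,
\begin{equation}\label{moments}
|\E F_{\bb u,t}|=O(1/q),\qquad \E F_{\bb u,t}^2\le2^\nu\,\E|F_{\bb u,t}|=O(\sigma).
\end{equation}

\emph{All units at once.} The function $F_{\bb u,t}(\bxi)$ vanishes for $|t|>W$ and is $2^\nu(W+1)$-Lipschitz in $(\bb u,t)$. Hence a net of $\exp(O(N\log q))$ pairs $(\bb u,t)$ approximates all these functions uniformly within $1/q$. Apply Bernstein's inequality with \eqref{moments} at each point of the net. With probability $1-o(1)$,
\begin{equation}\label{disc}
\sup_{\bb u,t}\Big|\sum_{i=1}^qF_{\bb u,t}(\bxi^{(i)})\Big|\le O\big(\sqrt{q\sigma N\log q}+N\log q\big)\le\Gamma:=CN(\log q)\sqrt{q/Q}.
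\end{equation}

\emph{The dual vector.} Let $\bb z\in\R^n$ equal $(-1)^\ell\binom\nu\ell$ on the aligned patch $(i,\ell)$, and zero elsewhere. Then $\bb z^\top\bb x=2^\nu q$ and $\|\bb z\|\le2^\nu\sqrt q$. The entry $B$ is the same in all aligned patches, so its contribution can be absorbed into $t$. By \eqref{tau} and \eqref{disc},
\[
|\bb z^\top\tau_\lambda(\bb Y\bb u)|\le2\Gamma\|\bb u\|\qquad\text{for all }\bb u\in\R^d,\ \lambda\ge0 .
\]
Consider any network, with output $\bb h$ and path norm $\rho$. If $\|\bb h-\bb x\|^2\le q/4$, then
\begin{equation}\label{cert}
2\Gamma\rho\ge\bb z^\top\bb h\ge2^\nu q-\|\bb z\|\,\|\bb h-\bb x\|\ge2^{\nu-1}q .
\end{equation}
In either case the objective is at least $\min\{q/4,\,q/\Gamma\}=\Omega(\sqrt{qQ}/(N\log q))$. For large $N$ this exceeds $q^{(1+\alpha_0)/2-2\eta}$. \hfill$\qedsymbol$

\medskip
Proof of Theorem 1(b): Choose $\alpha_0<\alpha$ close to $\alpha$, and then $\eta$ small, so that $\eta\le\min\{\varepsilon,1/10\}$, $\alpha_0+3\eta\le\alpha$ and
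\[
\frac{(1+\alpha_0)/2-5\eta}{1+2\eta}>\frac{1+\alpha}2-\varepsilon .
\]
By \eqref{sizes}, the image satisfies $m\le n^\varepsilon$ and $\Delta\le n^\alpha$. For large $N$, the bounds in Theorems 5 and 6 differ by a factor of at least $q^{(1+\alpha_0)/2-5\eta}>n^{(1+\alpha)/2-\varepsilon}$. An approximation of $p^*$ or $p_1^*$ within the latter factor would decide the problem of Lemma 2 with probability $2/3-o(1)$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. \hfill$\qedsymbol$

Part (c) is proved in Appendix B.

\section{Consequences}

\subsection{The Exponent Persists for Classification Losses}

The rounding reproduces $\bb h$ exactly, so \eqref{gamma} holds with any nonnegative convex loss in place of the squared loss. The lower bound also extends to the two problems of \cite{wang}. These are the hinge loss $\sum_i(1-x_ih_i)_+$ and the max-margin constraints $x_ih_i\ge1$.

To see this, use the ReLU instance of Appendix B, whose labels are $\pm1$. The YES network has zero hinge loss and satisfies the constraints. In the NO case, $z_i$ has the sign of $x_i$ and $|z_i|\le2^\nu$. Therefore
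\[
\bb z^\top\bb h\ge2^\nu\Big(q-\sum_i(1-x_ih_i)_+\Big),
\]
which replaces the second inequality of \eqref{cert}. The hardness factor $\sqrt{84/83}$ of \cite{wang} thus becomes $n^{1-\varepsilon}$, under randomized reductions.

\subsection{The Exponent Depends on the Dynamic Range}

An image with integer pixels in $[-Q,Q]$ has $\Delta\le mQ$. Theorem 1(a) then gives the ratio $O(m\sqrt Q\,n^{1/2+\varepsilon})$. For $8$-bit images this is $O(m\,n^{1/2+\varepsilon})$. The hard images have integer pixels bounded by $B\le n^\alpha$. So the dependence on $\sqrt Q$ is necessary, in the exponent, for every range $Q=n^\alpha$ with $0<\alpha\le1$.

\subsection{Depth Shrinks the Ratio}

Add $1\times1$ convolutional layers, so that a patch is mapped to
\[
f(\bb y)=\bb W_L\tau(\bb W_{L-1}\cdots\tau(\bb W_1\bb y)).
\]
All widths and thresholds are free. The loss is squared, and the penalty is $\beta\sum_l\|\bb W_l\|_F^2$.

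\emph{Corollary 1}: Fix $\varepsilon\in(0,1)$, and let $\gamma$ be as in \eqref{gamma}. For every $L\ge2$, a network within a factor $(1+\varepsilon)(2\gamma)^{2/L}$ of the global optimum can be found in randomized time polynomial in $L$ and the input size. In particular, the ratio is bounded for $L\ge\log n$, and it tends to $1+\varepsilon$ as $L/\log n\to\infty$.

Proof: Take any network and put $\rho=\prod_l\|\bb W_l\|_F$. By the arithmetic-geometric mean inequality, its penalty is at least $\beta L\rho^{2/L}$. If this exceeds $\|\bb x\|^2$, the zero network is better. If $\rho\sqrt n\max_i\|\bb y_i\|\le\varepsilon\|\bb x\|/8$, the zero network is within a factor $1+\varepsilon/2$. The remaining range of $\rho$ is covered by polynomially many powers of two.

The function $f$ is odd and is $\rho$-Lipschitz for $\|\cdot\|_{\bb M}$ with $\bb M=\bb W_1^\top\bb W_1/\|\bb W_1\|_F^2$. Its output therefore lies in $\rho'\cK$, where $\rho'\in[\rho,2\rho)$ is a power of two. For each candidate $\rho'$, minimize the loss over $\rho'\cK$ to exponentially small error, and round by Theorem 4. After rescaling the units, we obtain two layers with $\|\bb W_1\|_F\|\bb W_2\|_F\le\gamma\rho'$. Append $L-2$ scalar layers with weight $1$ and threshold $0$. Then rescale the layers and thresholds so that all $L$ norms are equal. The output is unchanged, and the penalty is at most $\beta L(2\gamma\rho)^{2/L}$. Return the best of these networks and the zero network. \hfill$\qedsymbol$

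The gain comes from the penalty, which grows only like $\rho^{2/L}$. The corollary does not approximate the product $\rho$ itself any better.

\section{Conclusion}

For two-layer networks with weight decay and free width, the best polynomial-time approximation ratio has exponent $1$ in general and $(1+\alpha)/2$ on data of spread $n^\alpha$ with small kernels. A small SDP attains these exponents for soft-thresholding and for ReLU. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no other polynomial-time convex relaxation, sampling scheme or initialization improves them.

These are worst-case statements, and the hard inputs are not natural noisy images. For a fixed threshold we have proved the lower bound only. We also leave open whether the factor $n^\varepsilon$ in \eqref{gamma} can be removed and whether the reduction can be made deterministic.

\section{Appendix}
\subsection{Proof of Theorem 3}

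We build a Whitney-type extension from smooth bumps and bound its cost in two ways. The first bound uses the Sobolev estimate in \eqref{radon}, in the spirit of \cite{mao}.

By adding zero coordinates, assume that $r\ge3$ is odd. Dropping them afterwards only shortens $\bth$. By scaling, assume $R=1$.

Fix a smooth $\phi\ge0$ supported in $(-1,1)^r$ with $\sum_{\bb a\in\Z^r}\phi(\cdot-\bb a)=1$. For $j\ge0$, put $\phi_{j,\bb a}=\phi(2^j\cdot-\bb a)$. Its support has diameter at most $2\sqrt r\,2^{-j}$. Call $(j,\bb a)$ \emph{occupied} if $\phi_{j,\bb a}$ is nonzero at some point of $P$, and choose such a point $\bb p_{j,\bb a}$. All sums below run over occupied indices. Define
\[
f_j=\sum_{\bb a}H(\bb p_{j,\bb a})\,\phi_{j,\bb a},\qquad
g_j=\sum_{\bb a,\bb b}\big(H(\bb p_{j+1,\bb b})-H(\bb p_{j,\bb a})\big)\,\phi_{j,\bb a}\,\phi_{j+1,\bb b}.
\]
At each level the occupied bumps sum to $1$ on $P$, so $g_j=f_{j+1}-f_j$ on $P$. Let $J$ be the least integer with $2\sqrt r\,2^{-J}<\delta$. Each support at level $J$ contains at most one point of $P$, so $f_J=H$ on $P$. Thus the smooth function
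\[
F=f_0+\sum_{0\le j<J}g_j
\]
equals $H$ on $P$. We let $\mu$ have density $\cT F$.

Every nonzero term of $f_0$ or $g_j$ involves a point at which $H\ne0$. It is therefore supported in the ball of radius $1+2\sqrt r$, which gives the required support of $\mu$. In particular, $f_0$ has at most $C_r$ nonzero terms, and $\|\cT f_0\|_{L^1}\le C_r$.

A nonzero term of $g_j$ has the form $c\,2^{-j}\Psi(2^j\cdot-\bb a)$, where $\Psi=\phi\,\phi(2\cdot-(\bb b-2\bb a))$ belongs to a fixed finite family. Put $D=\|\bb p_{j+1,\bb b}-\bb p_{j,\bb a}\|>0$. Since $H$ is $1$-Lipschitz and the two supports meet,
\begin{equation}\label{coef}
|c|\le2^jD\le3\sqrt r .
\end{equation}

\emph{First bound.} The function $g_j$ has at most $C_rn$ nonzero terms, and at most $C_r$ of their supports contain any one point. For each term, the derivatives of order $(r+3)/2$ have squared $L^2$ norm at most $C_r2^{-2j}2^{j(r+3)}2^{-jr}=C_r2^j$. By the Cauchy--Schwarz inequality on the bounded support of $\cT g_j$, and by \eqref{radon},
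\[
\|\cT g_j\|_{L^1}\le C_r\|\cT g_j\|_{L^2}\le C_r\sqrt{n2^j}.
\]
Since $2^J\le4\sqrt r/\delta$, summation gives $\|\mu\|\le C_r\sqrt{n/\delta}$.

\emph{Second bound.} By the invariance in Lemma 1, each term contributes at most $C_r|c|$ to $\|\mu\|$. It suffices to prove that $\sum|c|\le C_rn$, with the sum taken over all levels.

Use the farthest-point order \cite{gonzalez}. That is, list $P$ as $\bb s_1,\bb s_2,\dots$, where each point is as far as possible from its predecessors. Let $\varrho_i$ be this distance, with $\varrho_1=\infty$. The sequence $\varrho_i$ is nonincreasing.

Consider a term with distance $D$. The points with $\varrho_i>D/3$ form an initial segment of the list, and every point of $P$ is within $D/3$ of this segment. Choose points of the segment within $D/3$ of $\bb p_{j,\bb a}$ and of $\bb p_{j+1,\bb b}$. They are distinct and at most $5D/3$ apart. The later of the two, say $\bb s_i$, therefore satisfies $D/3<\varrho_i\le5D/3$. Charge the term to $i$. By \eqref{coef},
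\[
|c|\le3\cdot2^j\varrho_i,\qquad 2^j\varrho_i\le5\sqrt r,\qquad\|2^j\bb s_i-\bb a\|\le C_r .
\]
By the last inequality, at most $C_r$ terms of each level are charged to $i$. The total charge to $i$ is thus at most
\[
C_r\sum_{j:\ 2^j\varrho_i\le5\sqrt r}2^j\varrho_i\le C_r .
\]
Hence $\|\mu\|\le C_rn$. Both bounds concern the same measure, so the theorem follows. \hfill$\qedsymbol$

\subsection{Proof of Theorem 1(c)}

\emph{The relaxation.} Consider vectors $\bb a_i,\bb b_i,\bb v$ in a Euclidean space and a linear map $\bb U$ from $\R^d$ to that space. Require that
\[
\|\bb U\|_F\le1,\qquad\|\bb v\|\le1,\qquad\bb a_i-\bb b_i=\bb U\bb y_i,\qquad\bb a_i^\top\bb b_i=0,
\]
and that all inner products among $\bb a_1,\dots,\bb a_n,\bb b_1,\dots,\bb b_n$ are nonnegative. Let $\cK_+$ be the set of the resulting vectors $\bb h=(\bb v^\top\bb a_i)_i$. The conditions are linear in the Gram matrix of these vectors and the columns of $\bb U$. Problem \eqref{sdp} with $\cK_+$ in place of $\cK$ is the scalar-output SDP of \cite{prakhya}, after the two layers are balanced. The set $\cK_+$ is convex and symmetric. Taking the space to be one-dimensional shows that it contains $(\bb Y\bb u)_+$ for $\|\bb u\|\le1$. So this SDP is a lower bound for $p_+^*$.

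Let $\bb h\in\cK_+$. Put $\bb M=\bb U^\top\bb U$, $\bb w=\bb U^\top\bb v$ and $e_i=\bb v^\top(\bb a_i+\bb b_i)$. Then $\bb h=\frac12(\bb Y\bb w+\bb e)$, $\|\bb w\|\le1$ and $\tr\bb M\le1$. The constraints give
\[
\|\bb a_i+\bb b_i\|=\|\bb y_i\|_{\bb M},\qquad(\bb a_i+\bb b_i)^\top(\bb a_j+\bb b_j)\ge|\bb y_i^\top\bb M\bb y_j| .
\]
Expanding squares, we obtain for all real $s,s'$
\begin{equation}\label{even}
\big||s|e_i-|s'|e_j\big|\le\big\||s|(\bb a_i+\bb b_i)-|s'|(\bb a_j+\bb b_j)\big\|\le\|s\bb y_i-s'\bb y_j\|_{\bb M}.
\end{equation}
The rounding uses only $(\bb M,\bb w,\bb e)$ and the inequality between the outer terms of \eqref{even}. An SDP solution with exponentially small error therefore suffices. One first imposes exactly the linear relations that \eqref{even} forces on zero or parallel rows. Adding an exponentially small multiple of $\bb I$ to $\bb M$ and renormalizing then restores the inequality.

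\emph{Rounding.} The vector $\bb Y\bb w=(\bb Y\bb w)_+-(-\bb Y\bb w)_+$ needs two units of total path norm at most $2$. It remains to represent $\bb e$. Discard the zero rows, on which $e_i=0$. Choose $\bb A$, $\Lambda$ and $\bb p_i$ as in Theorem 4. With high probability, no coordinate $p_{il}$ of any $\bb p_i$ is zero. By \eqref{event} and \eqref{even}, the rule $H(s\bb p_i)=|s|e_i$ defines a $\Lambda$-Lipschitz function on the union of the lines $\R\bb p_i$.

Fix a smooth partition of unity $\chi_1,\dots,\chi_r$ on $\R^r\setminus\{\bb 0\}$ that is invariant under multiplication by nonzero scalars, with $\chi_l(\bb p)=0$ unless $|p_l|\ge\|\bb p\|/(2\sqrt r)$. For each $l$, the points $\bb p_i/p_{il}$ lie in the hyperplane $\{p_l=1\}$, which we identify with $\R^{r-1}$. On this hyperplane $\chi_l$ is $C_r$-Lipschitz and vanishes outside the ball of radius $2\sqrt r$. Also $|H|\le2\sqrt r\Lambda$ at those of our points where $\chi_l\ne0$. Hence $\chi_lH$ is $C_r\Lambda$-Lipschitz and bounded by $C_r\Lambda$ on our points. By \eqref{sig} and \eqref{event}, two distinct such points are at distance at least
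\[
\sin\angle(\bb p_i,\bb p_j)=\frac{\operatorname{dist}(\bb p_i,\R\bb p_j)}{\|\bb p_i\|}\ge\frac1{\sqrt2\Lambda^2m\Delta_+}.
\]
Theorem 3, with $R=2\sqrt r$, represents $\chi_lH$ there by a measure $\mu_l$ with $\|\mu_l\|\le C_r\Lambda^2\sqrt{n\min\{n,m\Delta_+\}}$. Multiplying by $|p_{il}|$ gives
\[
\chi_l(\bb p_i)e_i=\int|\bth^\top\bb p_i'-t\,p_{il}|\,d\mu_l ,
\]
where $\bb p_i'$ is $\bb p_i$ without its $l$th coordinate, $\|\bth\|\le1$ and $|t|\le C_r$.

Sum over $l$ and use $|a|=a_++(-a)_+$. This writes $\bb e$ as an integral of vectors $(\bb Y\bb A^\top\bth)_+$ with $\bth\in[-1,1]^r$, against a measure of total variation at most $C_r\sum_l\|\mu_l\|$. Cut this cube by the hyperplanes $\bth^\top\bb p_i=0$, and solve the linear program over the vertices as in Theorem 4. The result has at most $n$ units and the required path norm. The rest is as in the proof of part (a).

\emph{Hardness.} Let the rows of $\bb Y$ be only the $n=(\nu+1)q$ aligned patches \eqref{tile}, with labels $(-1)^\ell$. In the YES case, realize the $k$th term of \eqref{psi} by the filter $\bb w$ of Theorem 5 with its entry $2$ replaced by $-t_k/B$. This filter has squared norm at most $N+2$. So the fit is exact and $p_+^*=O(q^{2\eta})$. In the NO case, \eqref{disc} gives $|\bb z^\top(\bb Y\bb u)_+|\le\Gamma\|\bb u\|$, and the proof of Theorem 6 applies unchanged.

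Finally, two distinct rows are integer vectors with the same first entry $B$. They therefore have a $2\times2$ minor of absolute value at least $B$. Their squared norms are at most $2B^2$, so $\Delta_+\le2B$. Thus \eqref{sizes} holds with $\Delta_+$ in place of $\Delta$, and the proof of part (b) applies. \hfill$\qedsymbol$

\end{document}
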